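\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Fixed-Confidence Private Selection\\ with Few Rounds of Noise Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selection of a nearly best arm out of $K$ when the data can be accessed only through $r$ adaptive calls to the Gaussian or the Laplace mechanism. Earlier policies with polylogarithmic error take order $\log K$ rounds. We determine the optimal expected error for every $r$, up to universal constants. With total privacy budget $B\le1$, it is $(\log K)^{1+1/(2^{r+1}-2)}/\sqrt B$ for Gaussian noise and $\min_{s\le r}s(\log K)^{1+1/s}/B$ for Laplace noise. Thus a single call gives polylogarithmic error, and $\log_2\log\log K+O(1)$ Gaussian calls are necessary and sufficient to match the exponential mechanism. We also find the price of confidence. At failure probability $1/K$, no number of Gaussian calls improves on error $(\log K)^{3/2}/\sqrt B$, whereas the exponential mechanism has error $O(\log K/\sqrt B)$. Our policy resembles one for best arm identification with decreasing variance. It spends the early rounds making later measurements cheaper, and identifies an arm only in the last round.
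\end{abstract}

\section{Introduction}
Suppose that an agency holds confidential records and must decide which of $K$ models fits them best. Its only approved privacy tool adds Gaussian or Laplace noise to a vector of statistics. Every release uses up part of a privacy budget, and every release takes one review cycle. The agency wants a nearly best model after few cycles and within its budget.

This is the private selection problem, restricted to noise addition. Without the restriction, the exponential mechanism \cite{MT} has error $O(\log K)$ at constant budget. Steinke \cite{Ste} asked how well one can do with adaptively chosen noisy queries alone, and Leeman and Manurangsi \cite{LM} left the optimal error open for both kinds of noise. These works put no limit on the number of rounds. We solve the problem under every such limit, which gives the full trade-off between time and privacy budget.

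\subsection{Analytical Challenges and Contributions}
Naming an arm takes $\log K$ bits, and a bit is expensive to read when the two best arms are close. Roychowdhury, Reddy, Jagannathan and Moharir \cite{RRJM} study a trade-off between time and sampling cost in a bandit whose reward variance decreases with time. When the gap is known, their policy waits until the noise is low, takes all its samples in one block, and returns the highest empirical mean. Our policy has a similar shape. The difficulty is that in our problem no gap is known, and the noise does not fall by itself. We show that a policy can pay for a rapidly growing, known gap, so that the noise relative to the gap falls from round to round. We then show that no policy can make it fall faster. Our contributions are the following.
\begin{enumerate}
\item[(a)] We give a policy for every number of rounds $r$ (Theorem~\ref{thm:up}). One round matches the guarantee that \cite{Ste} obtains in $\log_2K$ rounds. With Gaussian noise, the exponent of $\log K$ in the error is $3/2,\ 7/6,\ 15/14,\dots$ for $r=1,2,3,\dots$.
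\item[(b)] We prove matching lower bounds, with constants that do not depend on $r$ (Theorem~\ref{thm:low}). They allow vector-valued queries of any dimension and adaptively chosen budgets.
\item[(c)] For every failure probability $\delta\in[1/K,1/10]$, we match the $r$-round lower bound using $O(\log\log\log(1/\delta))$ additional rounds. For small $\delta$, the resulting rate separates noise addition from the exponential mechanism, however many rounds are allowed.
\end{enumerate}

\subsection{Related Works}
The closest works are \cite{Ste} and \cite{LM}. In \cite{Ste}, the policy descends a binary tree by querying the difference between the best scores of two halves. Our queries are a clipped and randomized form of this difference. In \cite{LM}, the policy draws many random subsets of the arms, recursively selects a subset with a large gap, and runs the tree policy on it. The idea of searching among random copies of an instance for one with a large gap is theirs. We use Gumbel perturbations in place of subsets. The max-stability of these perturbations, which also underlies the top-down construction in \cite{MTM}, lets the gap accumulate across levels. Decoding from random pools is standard in group testing \cite{AJS}.

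An $\Omega(\log K)$ lower bound for general private selection is proved in \cite{SU}, and one of our hard instances adapts its prior on product distributions. To our knowledge, no stronger lower bound was known for the model of \cite{Ste}. Our proof compares the true answers with answers centered at a prior mean, as in statistical query lower bounds \cite{FGRVX}. It also uses the classical passage from a Poincar\'e inequality to exponential concentration \cite{GM,AS}.

Selection through federated interfaces is studied in \cite{AFN}. Exponents that converge geometrically in the number of rounds are familiar from parallel maximum finding \cite{Val}, batched bandits \cite{GHRZ} and locally private hypothesis selection \cite{GKK}.

\section{Problem Setup and Preliminaries}
An \emph{instance} consists of a set of datasets, a symmetric neighbor relation on this set, and public score functions $\mu_1,\dots,\mu_K$, one for each arm. As in \cite{LM}, the neighbor relation is arbitrary. The $\ell_p$-sensitivity of a vector-valued function $F$ is the supremum of $\|F(x)-F(x')\|_p$ over neighbors $x,x'$. Every $\mu_k$ has sensitivity at most $1$. The \emph{error} of arm $k$ on the private dataset $x$ is
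\[
\Delta_k(x)=\max_j\mu_j(x)-\mu_k(x).
\]

Fix $p\in\{1,2\}$. \emph{Unit noise} is a random variable with density proportional to $e^{-|y|^p}$. In round $t$, a policy uses its internal randomness and the earlier answers to choose a budget $B_t>0$ and a function $F_t$ of $\ell_p$-sensitivity at most $1$, with any finite number of coordinates. It observes
\[
F_t(x)+B_t^{-1/p}\xi_t,
\]
where $\xi_t$ has independent unit noise coordinates. For $p=1$ this is the Laplace mechanism, which is $B_t$-differentially private \cite{DMNS}. For $p=2$ it is the Gaussian mechanism, which is $B_t$-zero-concentrated differentially private \cite{BS}. An \emph{$(r,B)$-policy} uses at most $r$ rounds, satisfies $\sum_tB_t\le B$ on every history, and then outputs an arm.

A policy is \emph{separable} if, in each round, the $p$-th powers of the sensitivities of the coordinates of $F_t$ sum to at most $1$. Such a round is a batch of scalar queries. Adding $\sigma$ times unit noise to a scalar query of sensitivity $u$ costs $(u/\sigma)^p$, and these costs add up. Separable policies with no limit on $r$ form the model of \cite{Ste,LM}.

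Throughout, $K\ge10$, $\kappa=\ln K$ and $L=\ln(1/\delta)$. The letters $C$, $c$, $c_0$ and $K_0$ denote positive universal constants. The cost of having only $r$ rounds is expressed by
\begin{equation}\label{eq:Gamma}
\Gamma_r=\begin{cases}\kappa^{1/(2^r-1)}, & p=2,\\[2pt] \min_{s\in\{1,\dots,r\}}s\,\kappa^{1/s}, & p=1.\end{cases}
\end{equation}

\section{Algorithms and Performance Guarantees}
We first describe the policy and state its guarantees. We then state the lower bound.

\subsection{Paid Wait Then Sample}
Our policy, Paid Wait Then Sample (PWTS), arranges many randomly perturbed copies of the instance in a forest. In each waiting round it moves down one level, toward a copy in which one arm leads by a wide margin. In the last round it finds out which arm this is. The margin in round $t$ is $h_t$, and a bit of information then costs a multiple of $h_t^{-p}$. Reading order $h_{t+1}$ bits raises the margin to $h_{t+1}$.

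Fix $\delta\in[1/K,1/10]$ and $\eta>0$. A \emph{schedule} is a sequence with $h_1=1$, $h_2\ge64$ and $h_{t+1}\ge8h_t$ for all $t$. The number of rounds is $\tau=\min\{t\ge1:h_{t+1}\ge\kappa\}$, so that $h_\tau<\kappa$. Let
\begin{equation}\label{eq:par}
w_t=\Big\lceil\frac{2^{t+7}L}{h_t}\Big\rceil,\qquad
(J_t,m_t)=\begin{cases}\big(\lceil e^{2h_{t+1}}\rceil,\ \lceil160h_{t+1}\rceil\big),&t<\tau,\\ \big(K,\ \lceil320\kappa\rceil\big),&t=\tau.\end{cases}
\end{equation}

\emph{The forest.} There are $w_1$ roots at depth $0$, and each node at depth $t-1$ has $J_t$ children. The $K$ children of a node at depth $\tau-1$ are leaves, labeled by the $K$ arms. A node $v$ at depth $t\in\{1,\dots,\tau-1\}$ has weight $\pi_v=1/J_t$. A leaf $v$ with label $k$ has weight
\[
\pi_v=\frac{e^{\eta\mu_k(x)}}{\sum_je^{\eta\mu_j(x)}}.
\]
For each leaf $v$, the policy draws an independent standard Gumbel variable $W(v)$. This means that $e^{-W(v)}$ is exponential with rate $1$. Going up the forest, define
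\[
S(v)=W(v)+\ln\pi_v,\qquad W(z)=\max_{v\text{ child of }z}S(v).
\]
For fixed Gumbel variables, every $S(v)$ is a function of $x$ with sensitivity at most $2\eta$.

\emph{Probing a node.} To probe a node $z$ at depth $t-1$, define for each child $v$
\[
\phi_v=\min\big\{1,\max\{0,S(v)/h_t-1\}\big\},
\]
and draw independent uniform signs $s_{v,1},\dots,s_{v,m_t}$. For each $i\le m_t$, add unit noise to the query
\begin{equation}\label{eq:query}
f_i=\max_{v:\,s_{v,i}=1}\phi_v-\max_{v:\,s_{v,i}=-1}\phi_v,
\end{equation}
where an empty maximum is $0$, and call the answer $X_i$. The empirical mean of child $v$ is $Y_v=m_t^{-1}\sum_is_{v,i}X_i$. The probe returns a child with the highest empirical mean if this mean is at least $1/2$, and returns nothing otherwise.

\begin{algorithm}
\caption{Paid Wait Then Sample (PWTS)}
\begin{algorithmic}[1]
\STATE Input: $K$, $\delta$, $\eta$, schedule $(h_t)$
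\STATE Draw the Gumbel variables and make the $w_1$ roots active
\FOR{$t=1,\dots,\tau-1$}
\STATE Probe all active nodes in one batch
\STATE Replace the active set by the first $w_{t+1}$ returned children (all of them, if there are fewer)
\ENDFOR
\STATE Probe all active nodes in one batch
\STATE If a leaf is returned, output the label of the first such leaf; otherwise \emph{abort} and output arm $1$
\end{algorithmic}
\end{algorithm}

The next theorem gives the performance of PWTS under suitable schedules. Part (c) runs several copies in parallel.

\begin{theorem}\label{thm:up}
Let $r\ge1$, $B>0$ and $1/K\le\delta\le1/10$. For every instance, there are separable policies with the following guarantees on every dataset.
\begin{enumerate}
\item[(a)] An $(r,B)$-policy has error at most $C\kappa(L\Gamma_r/B)^{1/p}$ with probability at least $1-\delta$.
\item[(b)] For some $r_0\le C\ln\ln(8L)$, an $(r+r_0,B)$-policy has error at most $C\kappa((L+\Gamma_r)/B)^{1/p}$ with probability at least $1-\delta$.
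\item[(c)] An $(r,B)$-policy has expected error at most $C\kappa(\Gamma_r/B)^{1/p}$.
\end{enumerate}
Given the scores, the queries and the output can be computed with $\mathrm{poly}(K)$ real-number operations.
\end{theorem}

\subsection{Limits on All Policies}
We use two instances. In the \emph{black-box instance}, a dataset is a vector $x\in\mathbb Z^K$, the scores are $\mu_k(x)=x_k$, and $x,x'$ are neighbors if $\|x-x'\|_\infty\le1$. Any policy that relies only on the sensitivity of the scores must handle this instance. This includes the policies of \cite{Ste,LM} and ours.

In the \emph{counting instance}, a dataset consists of $n$ records in $\{0,1\}^K$, the score $\mu_k$ is the sum of their $k$-th coordinates, and neighbors differ in one record. Here queries may depend on the records in any way.

\begin{theorem}\label{thm:low}
Let $K\ge K_0$, $r\ge1$ and $0<\delta\le1/10$. In each of the following cases, every $(r,B)$-policy has, on some dataset, error greater than
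\[
c\,\kappa\Big(\frac{L+\Gamma_r}{B}\Big)^{1/p}
\]
with probability greater than $\delta$.
\begin{enumerate}
\item[(a)] The instance is the black-box instance, and $B\le1$.
\item[(b)] The instance is the counting instance with a suitable $n=n(K,r,B,\delta,p)$, and $B^{1/p}\le1/(5\kappa)$. If $p=1$, the policy is separable.
\end{enumerate}
\end{theorem}

Let $\mathcal E(K,r,B)$ be the supremum, over instances, of the best worst-case expected error of an $(r,B)$-policy. Theorem~\ref{thm:up}(c) and Theorem~\ref{thm:low}(a) with $\delta=1/10$ give our main result.

\begin{corollary}\label{cor}
Uniformly over $K\ge K_0$, $r\ge1$ and $0<B\le1$,
\[
\mathcal E(K,r,B)=\begin{cases}\Theta\Big((\ln K)^{1+\frac1{2^{r+1}-2}}\big/\sqrt B\Big)&\text{for Gaussian noise},\\[4pt]
\Theta\Big(\min_{s\le r}s\,(\ln K)^{1+\frac1s}\big/B\Big)&\text{for Laplace noise}.\end{cases}
\]
The same holds if only separable policies are allowed.
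\end{corollary}

\section{Comparison with Existing Policies}
Our comparison is analytical, and we have not optimized constants. Table~\ref{tab} lists expected errors.

\begin{table}[h]
\centering
\caption{Expected error in units of $B^{-1/p}$, with $\kappa=\ln K$}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Policy & Rounds & Gaussian & Laplace\\ \hline
Release all scores & $1$ & $O(\sqrt{K\kappa})$ & $O(K\kappa)$\\
Binary tree \cite{Ste} & $\Theta(\kappa)$ & $O(\kappa^{3/2})$ & $O(\kappa^2)$\\
Recursive subsampling \cite{LM} & $\Theta(\kappa)$ & $O(\kappa\ln^{11}\kappa)$ & not covered\\ \hline
Corollary~\ref{cor} & $1$ & $\Theta(\kappa^{3/2})$ & $\Theta(\kappa^{2})$\\
 & $2$ & $\Theta(\kappa^{7/6})$ & $\Theta(\kappa^{3/2})$\\
 & $3$ & $\Theta(\kappa^{15/14})$ & $\Theta(\kappa^{4/3})$\\
 & unlimited & $\Theta(\kappa)$ & $\Theta(\kappa\ln\kappa)$\\ \hline
\end{tabular}
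\end{table}

\subsection{Number of Rounds}
The last row is the limiting case asked about in \cite{Ste,LM}. Corollary~\ref{cor} says how many rounds it takes to reach it. For Gaussian noise, $\Gamma_r=O(1)$ if and only if $r\ge\log_2\ln\ln K-O(1)$. For Laplace noise, put $y=(\ln\kappa)/s$, so that $s\kappa^{1/s}=(e^y/y)\ln\kappa$. Hence $\Gamma_r\ge e\ln\kappa$ for all $r$, and $\Gamma_r=O(\ln\kappa)$ if and only if $r=\Omega(\ln\ln K)$. Laplace noise therefore needs exponentially more rounds than Gaussian noise to reach its own optimum.

\subsection{Confidence}
For Gaussian noise, \cite{LM} obtains error $O(\kappa\ln^{10}(\kappa)\ln(\kappa/\delta)/\sqrt B)$ with probability $1-\delta$. Theorems~\ref{thm:up}(b) and~\ref{thm:low} show that the optimum for $1/K\le\delta\le1/10$ is $\Theta(\kappa\sqrt{L/B})$, and that $O(\ln\ln\ln K)$ rounds attain it. At the same privacy level, the exponential mechanism has error $O((\kappa+L)/\sqrt B)$. Gaussian noise addition thus loses a factor of order $\sqrt L$ in this range, which is $\sqrt{\ln K}$ at $\delta=1/K$.

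\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:up}}
Fix the dataset $x$. The first lemma describes the forest, and the second describes one probe.

\begin{lemma}\label{lem:race}
Every $W(z)$ is standard Gumbel. If $z$ is not a leaf, then conditionally on $W(z)$, the second largest value of $S(v)$ among its children exceeds $h$ with probability at most $e^{-h}$.
\end{lemma}
\begin{IEEEproof}
We use induction from the leaves. Over the children $v$ of $z$, the variables $e^{-S(v)}=e^{-W(v)}/\pi_v$ are independent exponentials with rates $\pi_v$, and these rates sum to $1$. Their minimum $e^{-W(z)}$ is therefore exponential with rate $1$. Condition on the minimum and on the child that attains it. By memorylessness, the second smallest variable exceeds the minimum by an exponential variable of rate at most $1$. So it is below $e^{-h}$ with probability at most $e^{-h}$.
\end{IEEEproof}

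In round $t$, call a child $v$ \emph{low} if $S(v)\le h_t$. Call $z$ \emph{clean} if one child $v^*$ has $S(v^*)\ge2h_t$ and all other children are low. A probe of $z$ \emph{misfires} if some low child has $Y_v\ge1/2$, or if $z$ is clean and $Y_{v^*}<1/2$. A probe that does not misfire never returns a low child, and it returns $v^*$ when $z$ is clean.

\begin{lemma}\label{lem:probe}
Given the forest and the earlier rounds, the probes of round $t$ misfire independently, each with probability at most $J_te^{-m_t/32}$. This is at most $e^{-2h_{t+1}}$ for $t<\tau$, and at most $K^{-9}$ for $t=\tau$.
\end{lemma}
\begin{IEEEproof}
Different probes use independent signs and noise. Let $\lambda=1/8$. Unit noise $\xi$ is symmetric, and $\E e^{\lambda\xi}\le1/(1-\lambda^2)$ for both values of $p$. If $v$ is low, then $\phi_v=0$, so $f_i$ does not depend on $s_{v,i}$. Since $|f_i|\le1$,
\[
\E e^{\lambda s_{v,i}X_i}\le\frac{\cosh\lambda}{1-\lambda^2}\le e^{2\lambda^2}.
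\]
Hence $\PP(Y_v\ge1/2)\le e^{m_t(2\lambda^2-\lambda/2)}=e^{-m_t/32}$. If $z$ is clean, then $f_i=s_{v^*,i}$. So $Y_{v^*}-1$ is an average of $m_t$ unit noises, and $\PP(Y_{v^*}<1/2)\le e^{-m_t/32}$ in the same way. Take a union bound over the children. The last claim follows from \eqref{eq:par}, since $J_t\le e^{3h_{t+1}}$ for $t<\tau$.
\end{IEEEproof}

\begin{lemma}\label{lem:main}
For any schedule, PWTS aborts with probability at most $\delta/5$. The probability that it does not abort and has error above $14\kappa/\eta$ is at most $2K^{-6}$. Its budget is at most $321(4\eta)^p\Psi$, where
\[
\Psi=\sum_{t=1}^{\tau}w_t\frac{h_{t+1}}{h_t^p}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Budget.} Round $t$ has at most $w_tm_t\le321w_th_{t+1}$ queries of the form \eqref{eq:query}. Each has sensitivity at most $4\eta/h_t$ and receives unit noise.

\emph{Error.} We have $w_\tau\le w_1\le257\kappa\le K^3$. Also $\prod_{t<\tau}J_t\le\exp(3\sum_{t\le\tau}h_t)\le e^{24\kappa/7}\le K^4$. So there are at most $K^8$ leaves. With probability at least $1-K^{-6}$, all of them have $W(v)\le14\kappa$. By Lemma~\ref{lem:probe}, with probability at least $1-K^{-6}$, no probe in round $\tau$ misfires. On these two events, a returned leaf $v$ with label $k$ has $S(v)>0$, and so
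\[
\eta\Delta_k(x)\le-\ln\pi_v<W(v)\le14\kappa.
\]

\emph{Aborting.} For $2\le t\le\tau$, call a node $z$ at depth $t-1$ \emph{good} if $W(z)\ge2h_t$. Let $G_t$ be the event that round $t$ has exactly $w_t$ active nodes and that more than half of them are good. Call a probed node \emph{productive} if it is clean and its probe does not misfire. A productive node returns a child. We bound the probabilities of three kinds of failure.

(i) \emph{Too few returns in round $1$.} By Lemmas~\ref{lem:race} and~\ref{lem:probe}, the roots are productive independently, each with probability at least
\[
(1-e^{-e^{-2}})(1-e^{-1})(1-10^{-9})\ge1/16.
\]
The expected number of productive roots is thus at least $16L$. By the Chernoff bound, there are fewer than $8L$ with probability at most $e^{-2L}=\delta^2$. Otherwise, at least $\lceil8L\rceil\ge w_2$ children are returned.

(ii) \emph{Too few returns in round $t\ge2$.} Condition on the values $W(z)$ at all depths up to $t-1$, and on the signs and noise of the earlier rounds. These determine the active set and whether $G_t$ holds. The subtrees rooted at depth $t-1$ are independent, and the conditioning involves each of them only through the value $W(z)$ at its root. They therefore remain independent, and Lemma~\ref{lem:race} applies to each. Hence the good active nodes fail to be productive independently, each with probability at most $2e^{-h_t}$. At least $w_t/4$ of them fail with probability at most
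\[
2^{w_t}(2e^{-h_t})^{w_t/4}\le e^{-w_th_t/8}\le\delta^{2^{t+4}},
\]
where we used $h_t\ge64$. Otherwise, on $G_t$, at least $\lceil w_t/4\rceil$ children are returned. This number is at least $w_{t+1}$, because $h_{t+1}\ge8h_t$.

(iii) \emph{Too many misfires in round $t<\tau$.} Let $j=\lceil w_{t+1}/2\rceil$. By \eqref{eq:par}, $w_t\le h_{t+1}w_{t+1}\le2h_{t+1}j$. The probability of at least $j$ misfires is at most
\[
\Big(\frac{ew_t}{j}\,e^{-2h_{t+1}}\Big)^j\le e^{-h_{t+1}j}\le\delta^{2^{t+7}}.
\]
A returned child $v$ that is not low has $W(v)=S(v)+\ln J_t\ge2h_{t+1}$, and so it is good. Thus, outside this event, fewer than $w_{t+1}/2$ of the returned children fail to be good.

If none of these failures occurs, then $G_2,\dots,G_\tau$ hold by induction, and round $\tau$ returns a leaf. The failure probabilities sum to at most $2\delta^2\le\delta/5$.
\end{IEEEproof}

Take $\eta=\frac14(B/(321\Psi))^{1/p}$. By Lemma~\ref{lem:main}, the budget is at most $B$, and the error is at most $C\kappa(\Psi/B)^{1/p}$ with probability at least $1-\delta$. The running time is polynomial because there are at most $K^8$ leaves. It remains to choose the schedule.

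\emph{Part (a).} For $p=2$, let $r'=r$, $\gamma=32\Gamma_r$ and $b_t=2^{t-1}\gamma^{2^{t-1}-1}$. Then $b_{t+1}/b_t^2=4\gamma2^{-t}$. For $p=1$, let $r'\le r$ attain the minimum in \eqref{eq:Gamma}, and let $\gamma=64\kappa^{1/r'}$ and $b_t=\gamma^{t-1}$. In both cases,
\begin{equation}\label{eq:base}
b_1=1,\qquad b_{t+1}\ge64b_t,\qquad b_{r'+1}\ge\kappa,\qquad\sum_{t=1}^{r'}\frac{b_{t+1}}{b_t^p}\le128\Gamma_r.
\end{equation}
Use the schedule $h_t=b_t$. Then $\tau\le r'$ and $w_t\le257L$, so $\Psi\le CL\Gamma_r$.

\emph{Part (b).} We begin with a warm-up that shrinks the active set to constant size. Start with $h_1=1$, $h_2=64$ and $h_{t+1}=h_t^{3/2}$ for $t\ge2$. Let $r_0\ge1$ be the least integer with $h_{r_0+1}\ge2^{r_0}L$. This sequence satisfies $h_t\ge8^t$ for $t\ge2$, so
\[
h_{t+1}\ge2^t\sqrt{h_{t+1}}=2^t\,8^{(3/2)^{t-1}}\qquad(t\ge1).
\]
Hence $r_0\le C\ln\ln(8L)$. Keep $h_1,\dots,h_{r_0+1}$, and continue with $h_{r_0+j}=h_{r_0+1}b_j$ for $j\ge1$. This is a schedule, and $\tau\le r_0+r'$.

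For $t\le r_0$ we have $h_t<2^{t-1}L$, and therefore $w_t\le2^{t+8}L/h_t$. The contribution of these rounds to $\Psi$ is at most
\[
\sum_{t\le r_0}2^{t+8}L\frac{h_{t+1}}{h_t^2}\le2^{15}L+2^8L\sum_{t\ge2}2^t8^{-t/2}\le CL.
\]
For $t=r_0+j$ we have $w_t\le1+2^{j+7}/b_j\le257$ and $h_{t+1}/h_t^p\le b_{j+1}/b_j^p$. By \eqref{eq:base}, these rounds contribute at most $C\Gamma_r$. So $\Psi\le C(L+\Gamma_r)$.

\emph{Part (c).} Take the policy of part (a) with $\delta=1/10$ and budget $B/4$. Let $\eta$ be its parameter, and let $\alpha=14\kappa/\eta\le C\kappa(\Gamma_r/B)^{1/p}$. Run independent copies $i=0,\dots,\lceil2\kappa\rceil-1$ in parallel, with parameters $\eta2^{-i}$. Together they cost at most $B/2$. Let $I$ be the least index of a copy that does not abort, and let $\hat k$ be its output.

To control rare failures, we add a crude fallback, as is done in \cite{LM}. In round $1$, also release all $K$ scores with noise scale $\sigma=(2K/B)^{1/p}$, at cost $B/2$. Output $\hat k$ if it exists and its noisy score is within $20\sigma\kappa$ of the highest noisy score. Otherwise, output an arm with the highest noisy score.

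Let $Z$ be the largest absolute noise among these $K$ answers. The error is always at most $20\sigma\kappa+2Z$, and this bound has second moment $O(\sigma^2\kappa^2)$. Let $G$ be the event that $I$ exists, that each copy $i$ that does not abort has error at most $2^i\alpha$, and that $Z\le5\sigma\kappa$. Each of these three conditions fails with probability at most $K^{-4}$. By the Cauchy--Schwarz inequality, the complement of $G$ contributes $O(\sigma\kappa K^{-2})=O(B^{-1/p})$ to the expected error.

On $G$, if $\hat k$ is rejected, then $\Delta_{\hat k}>20\sigma\kappa-2Z\ge2Z$, while the output has error at most $2Z$. So on $G$ the error is at most $\Delta_{\hat k}\le2^I\alpha$ in either case. Since $\PP(I=i)\le10^{-i}$, the event $G$ contributes at most $\alpha\sum_i5^{-i}\le2\alpha$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:low}}
We construct priors under which every fixed arm is poor and every allowed query is nearly constant. A finitely supported distribution $\nu$ on datasets is \emph{$g$-hard with step $d$} if it has the following two properties.
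\begin{enumerate}
\item[(H1)] There is a random pair $(x,x')$ with both marginals equal to $\nu$, always joined by a path of at most $d$ neighbor steps, such that every real function $f$ satisfies
\[
\Var f(x)\le(g/d)^2\,\E\big(f(x)-f(x')\big)^2.
\]
\item[(H2)] Every arm $k$ satisfies $\nu(\Delta_k\le g\kappa/32)\le2K^{-1/4}$.
\end{enumerate}
Below, $K\ge K_0$ and $K_0$ is sufficiently large.

\begin{lemma}\label{lem:bb}
For every integer $g\ge1$, the black-box instance has a $g$-hard prior with step $g$.
\end{lemma}
\begin{IEEEproof}
Let $u$ be geometric on $\{0,1,\dots\}$ with $\PP(u\ge j)=16^{-j}$. Its law is stationary for the Markov operator
\[
Tf(j)=\tfrac{16}{17}f\big((j-1)_+\big)+\tfrac1{17}f(j+1).
\]
Let $f$ be square integrable. Writing the variance with two independent copies of $u$ gives $\Var f(u)\ge\PP(u=0)\,\E(f(u)-f(0))^2$. By memorylessness,
\[
\Var f\big((u-1)_+\big)\le\E\big(f((u-1)_+)-f(0)\big)^2=\tfrac1{16}\E\big(f(u)-f(0)\big)^2\le\tfrac1{15}\Var f(u).
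\]
Also $\Var f(u+1)\le\E(f(u+1)-\E f(u))^2\le16\Var f(u)$. So the norm of $T$ on mean-zero functions is at most $\frac{16}{17\sqrt{15}}+\frac4{17}\le\frac12$.

The operator $T$ preserves both the constants and the mean-zero functions. Decomposing each factor in this way shows that $T^{\otimes K}$ also has norm at most $1/2$ on mean-zero functions. Let $U$ have $K$ independent coordinates distributed as $u$. Obtain $U'$ by making one independent step of $T$ in every coordinate. Then
\[
\E\big(f(U)-f(U')\big)^2=2\Var f(U)-2\operatorname{Cov}\big(f(U),T^{\otimes K}f(U)\big)\ge\Var f(U).
\]
Let $M=\lceil\frac14\log_{16}K\rceil\ge\kappa/12$. Set $x_k=g\min(U_k,2M)$, and define $x'$ from $U'$ in the same way. Since $\|x-x'\|_\infty\le g$, (H1) holds with $d=g$.

For (H2), we have $\PP(U_k\ge M)\le K^{-1/4}$. Each coordinate reaches $2M$ with probability at least $K^{-1/2}/256$. So the probability that none does is at most $e^{-\sqrt K/256}\le K^{-1/4}$. Outside these two events, $\Delta_k>gM$.
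\end{IEEEproof}

\begin{lemma}\label{lem:count}
For $n\ge\kappa^2$, the counting instance has a $(4n/\kappa)$-hard prior with step $1$.
\end{lemma}
\begin{IEEEproof}
Let $V_1,\dots,V_K$ be independent exponentials with rate $\kappa$, and let $\theta_k=\frac14+\min(V_k,\frac12)$. Given $\theta$, draw all entries of all records independently, with mean $\theta_k$ in coordinate $k$. Obtain $x'$ by redrawing one uniformly chosen record, using the same $\theta$. The Efron--Stein inequality \cite{BLM} gives
\[
\E\Var(f\mid\theta)\le\tfrac n2\,\E\big(f(x)-f(x')\big)^2.
\]
Let $\bar f(\theta)=\E[f\mid\theta]$ and $\psi_k=(\mu_k(x)-n\theta_k)/\sqrt{n\theta_k(1-\theta_k)}$. Differentiating the likelihood gives
\[
\partial_k\bar f=\sqrt{\frac{n}{\theta_k(1-\theta_k)}}\;\E[f\psi_k\mid\theta].
\]
Given $\theta$, the $\psi_k$ are orthonormal and have mean zero. Since $\theta_k(1-\theta_k)\ge3/16$, Bessel's inequality yields $\|\nabla\bar f\|_2^2\le\frac{16n}3\Var(f\mid\theta)$.

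The Poincar\'e inequality for products of exponentials \cite[Ch.~4]{BGL} states that $\Var\varphi(V)\le4\kappa^{-2}\E\|\nabla\varphi(V)\|_2^2$ for every Lipschitz $\varphi$. Applying it to $\bar f(\theta(V))$, we get
\[
\Var f=\E\Var(f\mid\theta)+\Var\bar f\le\Big(1+\frac{64n}{3\kappa^2}\Big)\frac n2\,\E\big(f(x)-f(x')\big)^2\le\frac{16n^2}{\kappa^2}\,\E\big(f(x)-f(x')\big)^2.
\]
This is (H1).

For (H2), note that $g\kappa/32=n/8$ and $\PP(\theta_k>1/2)=K^{-1/4}$. Except with probability $e^{-\sqrt K}$, some $\theta_j$ equals $3/4$. Given $\theta$ with $\theta_j=3/4$ and $\theta_k\le1/2$, Hoeffding's inequality bounds the probability of $\mu_j-\mu_k\le n/8$ by $e^{-n/128}$. Finally, $e^{-\sqrt K}+e^{-\kappa^2/128}\le K^{-1/4}$.
\end{IEEEproof}

\begin{lemma}\label{lem:conc}
Let $\nu$ be $g$-hard with step $d$, and let $F$ have $\ell_p$-sensitivity at most $1$. If $p=1$, assume that $d=g$ or that the sensitivities of the coordinates of $F$ sum to at most $1$. Then $D(x)=\|F(x)-\E_\nu F\|_p/g$ satisfies
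\[
\E_\nu D^p\le2\qquad\text{and}\qquad\E_\nu e^{D}\le e^3.
\]
\end{lemma}
\begin{IEEEproof}
For $p=2$, summing (H1) over the coordinates gives $\E D^2\le1$. Now let $p=1$. By (H1), the standard deviation of a coordinate is at most $g$ times its sensitivity. So $\E D\le1$ if the sensitivities sum to at most $1$. If instead $d=g$, let $x''$ be an independent copy of $x$, and apply (H1) to level sets:
\[
g\,\E D\le\E\|F(x)-F(x'')\|_1=\sum_j\int_{\mathbb R}2\Var\mathbf 1\{F_j(x)>y\}\,dy\le2\,\E\|F(x)-F(x')\|_1\le2g.
\]
This proves the first claim, and it shows that $\E D\le2$ in all cases.

For the second claim we use the argument of \cite{AS}. Let $f=D-\E D$ and $H(\lambda)=\E e^{\lambda f}$. We have $|f(x)-f(x')|\le d/g$. Apply (H1) to $e^{\lambda f/2}$, and use $(e^a-e^b)^2\le(a-b)^2(e^{2a}+e^{2b})/2$. This gives
\[
H(\lambda)-H(\lambda/2)^2\le\tfrac{\lambda^2}4H(\lambda).
\]
Since $f$ is bounded and has mean zero, $H(2^{-j})^{2^j}\to1$. Iterating from $\lambda=1$ therefore gives
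\[
\ln H(1)\le-\sum_{j\ge0}2^j\ln(1-4^{-j-1})\le\tfrac43\sum_{j\ge0}2^j4^{-j-1}=\tfrac23.
\]
So $\E e^D\le e^{2+2/3}$.
\end{IEEEproof}

The next lemma is the core of the lower bound. It shows that a query can have a large signal only if comparably much information has already been collected.

\begin{lemma}\label{lem:info}
Let $\nu$ be $g$-hard, and consider an $(r,B)$-policy whose queries all satisfy the assumptions of Lemma~\ref{lem:conc}. Suppose that, for $x\sim\nu$, its error is at most $g\kappa/32$ with probability at least $1-\delta$, where $\delta\le1/10$. Then $A=g^pB$ satisfies $A\ge0.45L$ and $A\ge c_0\Gamma_r$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal H_t$ be the history after $t$ rounds, including all internal randomness of the policy. Let $\PP$ be the law of $(x,\mathcal H_r)$. Let $\QQ$ be its law when $x\sim\nu$ but the answer in round $t$ is replaced by $\E_\nu F_t+B_t^{-1/p}\xi_t$. The two laws are mutually absolutely continuous, and under $\QQ$ the history is independent of $x$. Let $\mathcal S$ be the event that the error is at most $g\kappa/32$. By (H2), $q=\QQ(\mathcal S)\le2K^{-1/4}$.

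Put $a_t=g^pB_t$ and $D_t=\|F_t(x)-\E_\nu F_t\|_p/g$, with $a_t=D_t=0$ in unused rounds. Then $a_t$ is determined by $\mathcal H_{t-1}$, and $\sum_ta_t\le A$. Let $\Lambda_t$ be the logarithm of $d\PP/d\QQ$ restricted to $(x,\mathcal H_t)$, so that $\Lambda_0=0$. The form of the noise densities gives
\begin{align}
|\Lambda_t-\Lambda_{t-1}|&\le a_tD_t&&(p=1),\label{eq:inc1}\\
\Lambda_t-\Lambda_{t-1}&=a_tD_t^2+\sqrt{2a_t}\,D_t\zeta_t\le2a_tD_t^2+\zeta_t^2/2&&(p=2),\label{eq:inc2}
\end{align}
where $\zeta_t$ is standard normal under $\PP$.

\emph{Confidence.} Given $(x,\mathcal H_{t-1})$, the Kullback--Leibler divergence between the two laws of the next answer is at most $a_tD_t^p$, in either direction. The chain rule, independence under $\QQ$ and Lemma~\ref{lem:conc} give
\[
\mathrm{KL}(\QQ\|\PP)\le\sum_t\E_\QQ[a_tD_t^p]\le2\,\E_\QQ\sum_ta_t\le2A.
\]
By data processing applied to the event $\mathcal S$,
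\[
\mathrm{KL}(\QQ\|\PP)\ge(1-q)L+q\ln q+(1-q)\ln(1-q)\ge0.9L
\]
for $K\ge K_0$. Hence $A\ge0.45L$. In particular, $A\ge1$.

\emph{Rounds.} Let $R_t=e^{D_t-\Lambda_{t-1}}$. If $\omega\ge0$ is determined by $\mathcal H_{t-1}$, a change of measure and Lemma~\ref{lem:conc} give
\begin{equation}\label{eq:key}
\E_\PP[\omega R_t]=\E_\QQ[\omega e^{D_t}]\le e^3\,\E_\QQ\,\omega.
\end{equation}
Next, suppose that a number $z$ satisfies $\PP(\Lambda_r\le z)\ge1/2$. Then $2/5\le\PP(\mathcal S,\Lambda_r\le z)\le e^zq\le2e^{z-\kappa/4}$, and so
\begin{equation}\label{eq:need}
z\ge\kappa/4-\ln5\ge\kappa/8.
\end{equation}
We now find such a $z$ for each kind of noise.

\emph{Gaussian noise.} By \eqref{eq:key} and Markov's inequality, $\PP(D_t>\Lambda_{t-1}+2t+3)\le e^{-2t}$. Also $\PP(\zeta_t^2/2>2t)\le e^{-2t}$. Since $2\sum_{t\ge1}e^{-2t}<1/2$, with probability at least $1/2$ none of these events occurs. Assume that none does.

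Let $y_0=5$ and $y_t=3Ay_{t-1}^2$, and note that $y_t\ge2t+5$. We claim that $\Lambda_t+2t+5\le y_t$ for all $t$. This holds for $t=0$. If it holds for $t-1$, then $D_t\le y_{t-1}$, and \eqref{eq:inc2} gives
\[
\Lambda_t+2t+5\le y_{t-1}+2Ay_{t-1}^2+2t+2\le3Ay_{t-1}^2.
\]
So we may take $z=y_r=5(15A)^{2^r-1}$. By \eqref{eq:need},
\[
A\ge\tfrac1{15}(\kappa/40)^{1/(2^r-1)}\ge\Gamma_r/600.
\]

\emph{Laplace noise.} Since $D_t\le\Lambda_{t-1}+R_t$, inequality \eqref{eq:inc1} gives $\Lambda_t\le(1+a_t)\Lambda_{t-1}+a_tR_t$. Let $\Pi_t=\prod_{j\le t}(1+a_j)$. Dividing by $\Pi_t$ and summing,
\[
\frac{\Lambda_r}{\Pi_r}\le\sum_{t=1}^r\frac{a_t}{\Pi_t}R_t.
\]
The weight $a_t/\Pi_t=1/\Pi_{t-1}-1/\Pi_t$ is determined by $\mathcal H_{t-1}$, and the weights sum to at most $1$. By \eqref{eq:key}, the right side has $\PP$-expectation at most $e^3$. It is therefore at most $41$ with probability at least $1/2$. The AM--GM inequality gives $\Pi_r\le(1+A/r)^r$, so we may take $z=41(1+A/r)^r$. By \eqref{eq:need},
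\[
A\ge r(e^{y/r}-1),\qquad\text{where }y=\ln(\kappa/328).
\]
If $\kappa\le328^2$, then $\Gamma_r\le\kappa\le328^2A$. Otherwise $y\ge\frac12\ln\kappa\ge1$, and there are two cases. If $r\le y$, then $A\ge\frac r2e^{y/r}\ge r\kappa^{1/r}/656\ge\Gamma_r/656$. If $r>y$, then $A\ge y$, while the choice $s=\lceil y\rceil$ in \eqref{eq:Gamma} gives $\Gamma_r\le2e^2y$.
\end{IEEEproof}

To finish the proof, let $A_0=\max(0.44L,\,c_0\Gamma_r/2)\ge1$ and $g_0=(A_0/B)^{1/p}$. In case (a), $g_0\ge1$, and we use Lemma~\ref{lem:bb} with $g=\lfloor g_0\rfloor$. In case (b), $g_0\ge5\kappa$, and we use Lemma~\ref{lem:count} with $n=\lfloor\kappa g_0/4\rfloor\ge\kappa^2$ and $g=4n/\kappa$.

In both cases $g_0/2\le g\le g_0$, and the queries satisfy the assumptions of Lemma~\ref{lem:conc}. Since $g^pB\le A_0$, the conclusion of Lemma~\ref{lem:info} fails. Hence, for $x\sim\nu$, the error exceeds $g\kappa/32\ge g_0\kappa/64$ with probability greater than $\delta$. The same is then true for some fixed dataset, and $g_0\kappa/64\ge c\kappa((L+\Gamma_r)/B)^{1/p}$. \hfill$\blacksquare$

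\section{Conclusions and Future Work}
We determined the expected error of private selection from $r$ calls to the Gaussian or the Laplace mechanism, for every $r$. The same recursion governs both bounds. A policy that holds $h$ bits of information can create a margin of order $h$ and no more, and its next bit then costs order $h^{-p}$. Information can therefore grow doubly exponentially in the number of Gaussian rounds, and exponentially in the number of Laplace rounds. As in \cite{RRJM}, it pays to postpone the identification of the arm until measurements are cheap.

Two questions remain open. With exactly $r$ rounds and $\delta\to0$, our upper bound involves $L\Gamma_r$ and our lower bound involves $L+\Gamma_r$. We closed this gap only by adding $O(\log\log\log(1/\delta))$ rounds. Also, for policies that exploit the record structure of the counting instance, our lower bound requires $B^{1/p}\le1/(5\ln K)$ and, for Laplace noise, separable queries. We do not know whether record structure helps outside this range.

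\end{document}
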